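# Distribution-Free Starvation Bounds and Constant Spare Capacity for Video Streaming in a Processor-Sharing Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Playback starvation in a wireless cell is driven by the arrivals and departures of competing flows, and existing models compute it one flow size distribution at a time. We give explicit results that hold for every distribution with a finite mean. The cell has Poisson arrivals, equal sharing of airtime, a scheduling gain satisfying a concavity condition, and unlimited playout buffers. Let $m$ be the largest number of concurrent flows at which a given video plays without interruption. First, its starvation probability is at most $e$ times the probability that the cell holds at least $m$ flows once the video is admitted, and the constant $e$ is optimal. The probability of holding more than $m$ flows is a lower bound for constant bit-rate (CBR) video with zero start-up threshold, and for the worst distribution in general. Second, for a static channel carrying CBR videos of one bit rate without admission control, we obtain the law of the number of starvations within $20/\sqrt{\lfloor C\rfloor}$, where $C$ is the capacity in streams. The error bound is uniform over length distributions, stable loads and thresholds. In this cell, $\lceil A+\ln(1/\varepsilon)\rceil+2$ streams carry $A$ Erlangs with starvation probability at most $\varepsilon$. Third, in the same cell with finite-variance lengths, equal sharing asymptotically minimizes the mean playback lag among all schedulers, as $A$ grows with $C-A$ fixed.

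## I. Introduction

Operators dimension a voice network with the Erlang formula and a data network with the processor sharing formula. Both are useful because they are *insensitive*: they need the traffic intensity, but not the distribution of call durations or file sizes. This property matters even more for video, where short clips and full movies share a cell and the mix keeps changing.

The Quality of Experience (QoE) of streaming is harder to predict. A video starves if *any* part of it arrives after its playback deadline. Starvation therefore depends on the whole trajectory of the throughput, and the correlations along this trajectory do depend on the flow size distribution. Two questions follow. First, how much does the traffic intensity alone say about starvation? Second, how much capacity beyond the offered traffic does streaming need, and can a better scheduler reduce it?

### A. Related Literature

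Xu, Elayoubi, Altman, El-Azouzi and Yu [1] modeled the base station and the playout buffer as a processor sharing queue in tandem with a fluid queue. For exponential video durations, they obtained the start-up delay and the number of starvations from systems of differential equations. They proposed to handle hyper-exponential durations, unequal channel gains and data traffic by adding one dimension to the Markov chain for each class. A two-class model of this kind is analyzed in [2].

Bonald, Elayoubi and Lin [3] work with a simpler metric, the *deficit rate*. This is the probability that the instantaneous throughput is below the video bit rate. It is easy to compute, but it describes one instant and not a whole session.

The insensitivity of the number of flows under processor sharing is classical [4], [5]. It underlies the dimensioning of data cells [6], [7]. For the time to download a file of given size, Cheung, van den Berg and Boucherie [8] proved insensitive bounds on all moments. Brandt and Brandt [9] extended them to state-dependent capacity. These are the closest results to ours, and they concern a single deadline.

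In heavy traffic, a flow sees an almost constant population. This *snapshot principle* is known as a limit theorem [10], [11]. Heavy-traffic optimal scheduling of video has been studied for a fixed set of users [12].

Our tools are also known. Measuring time by attained service is standard for processor sharing [13]. We combine it with the maximal ergodic inequality [14], truncated in the manner of Blackwell and Dubins [15], and with the forward–backward martingale decomposition of Lyons and Zheng [16].

### B. Main Contributions and Organization

To the best of our knowledge, the following results are new.

1. We bound the starvation probability from above by an explicit function of the load, with an optimal constant (Theorem 1). The bound covers general flow sizes, unequal channel gains, data traffic, admission control and arbitrary variable bit-rate (VBR) traces. In a homogeneous CBR cell with zero start-up threshold, a companion lower bound determines the required capacity *to within two streams* (Corollary 1).
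2. We prove a snapshot principle whose error depends on the size distribution only through its mean (Theorem 2). In a large homogeneous cell it gives the law of the number of starvations.
3. In a large homogeneous cell with finite-variance lengths, we find the asymptotically exact tradeoff between capacity and mean playback lag over all schedulers. Equal sharing attains it (Theorem 3).

Section II describes the model. Section III bounds the starvation probability and derives the dimensioning rule. Section IV analyzes large cells, and Section V considers arbitrary schedulers. Section VI concludes. Two lemmas are proved in the Appendix.

## II. Problem Description and Model

### A. Network Description

We follow the flow-level model of [1] and remove its distributional assumptions.

**Arrivals and sizes.** Flows arrive as a Poisson process of rate $\lambda>0$. At most $K\le\infty$ are admitted at a time. The size of a flow is its *airtime*, that is, the time needed to download it when it is alone in the cell. Flows are i.i.d., and their airtimes have a distribution $G$ on $(0,\infty)$ with finite mean $\bar b$. The load is $\rho=\lambda\bar b$. Different durations, bit rates, channel gains and traffic types are all absorbed in $G$.

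**Processor sharing.** With $j$ flows in the cell, each receives airtime at rate $g(j)/j$, where $g$ is a scheduling gain common to all users. We assume that $g(1)=1$, that $g$ is nondecreasing, and that
$$h(j):=j/g(j)$$
is nondecreasing and concave on $1\le j\le K$. This holds for the static channel $g\equiv1$, and for the throughputs listed in the Rayleigh fading example of [1]. If $K=\infty$, we assume $\rho<\lim_j g(j)$.

**Unlimited playout buffer.** A flow downloads as fast as the cell allows and leaves when its download is complete.

We call the cell **homogeneous** if $g\equiv1$, $K=\infty$, and every flow is a CBR video with the same ratio $C\ge1$ of channel rate to bit rate. Thus $C$ is the capacity measured in streams. If $S$ is the video duration, the offered traffic is $A=\lambda\mathbb E S$ Erlangs and $\rho=A/C<1$.

### B. Basic Queueing Model

We use the following classical fact [5, Theorem 1]. In steady state, the cell holds $n\le K$ flows with probability proportional to $\prod_{i=1}^n\rho/g(i)$. Given $n$, their residual airtimes are i.i.d. with density $(1-G(z))/\bar b$.

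Consider a tagged flow admitted at time 0. Poisson arrivals see the steady state, so the population *including the tagged flow* equals $j$ with probability
$$p_j=\frac1Z\prod_{i=1}^{j-1}\frac{\rho}{g(i)},\qquad 1\le j\le K,\tag{1}$$
where $Z$ normalizes the sum. Set $p_j=0$ for all other integers $j$, and define
$$\Pi_j:=\sum_{i\ge j}p_i .$$
These numbers depend on the traffic only through $\rho$. In a homogeneous cell, $\Pi_j=\rho^{j-1}$ for $j\ge1$.

Let $M(u)$ be the population when the tagged flow has received airtime $u$. To define it for all $u\ge0$, we let the tagged flow stay forever. This changes nothing before its download ends. The time needed to receive airtime $u$ is
$$T(u)=\int_0^u h(M(v))\,dv .$$

### C. QoE Metrics

The tagged video lasts $x$ seconds. Its *trace* is a nondecreasing function $B$ on $[0,x]$ with $B(0)=0$, where $B(y)$ is the airtime needed for the first $y$ seconds. We write $b=B(x)>0$. A CBR video has $B(y)=y/C$, where $C$ is its own ratio of channel rate to bit rate.

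We treat the trace as fixed. Results for a random flow follow by averaging, because its trace is independent of the other flows.

**Starvation probability.** Playback starts when $q_a<x$ seconds of video have been received. Position $y$ is due $y$ seconds later. Hence the starvation probability is
$$P_s=\mathbb P\big\{T(B(y))-T(B(q_a))>y\ \text{ for some }y\in(q_a,x]\big\}.\tag{2}$$

We summarize the trace and the threshold by two numbers:
$$c=\inf_{q_a<y\le x}\frac{y}{B(y)-B(q_a)},\qquad m=\sup\{j\le K:\ h(j)\le c\},\tag{3}$$
with $h(0)=0$ and $y/0=\infty$. By (2), the video does not starve if $M\le m$ throughout $[0,b]$. It does starve if $M>m$ throughout $[0,b]$. Thus $m$ is the largest population that the video tolerates, and $\Pi_{m+1}$ is a version of the deficit rate of [3], evaluated on arrival.

For CBR video, $c=Cx/(x-q_a)$. If $m=K$, there is no starvation. If $m=0$, the video starves even when it is alone. We therefore assume $1\le m<K$.

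**Number of starvations.** After each starvation, the player waits until $q_b>0$ further seconds are buffered or the download ends. We denote the number of starvations by $\mathcal N$ and set $q_l=q_a+(l-1)q_b$ for $l\ge1$.

## III. Starvation Probability for General Flow Sizes

### A. Flow Dynamics Observed by the Tagged Flow

For general $G$, the process $M$ is not Markov. It nevertheless keeps two properties of the birth–death chain of the exponential case. Define
$$a(j)=\lambda h(j)\ \text{ for }j<K,\qquad a(j)=0\ \text{ for }j\ge K .$$
This is the rate of admitted arrivals per unit of tagged airtime. By (1),
$$p_j\,a(j)=j\,p_{j+1}/\bar b,\qquad j\ge1.\tag{4}$$

**Lemma 1.** *For every $G$, the process $(M(u))_{u\ge0}$ is stationary with marginal law $(p_j)$. On every interval $[0,b]$, its law is invariant under time reversal.*

This is the classical reversibility of symmetric queues [4], expressed on the airtime clock. Appendix A gives a direct proof.

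We also need one property of (1). The ratio $p_{j+1}/p_j$ is nonincreasing, and so is $\Pi_j/p_j=\sum_{i\ge0}p_{j+i}/p_j$. Hence $\delta_j:=p_j/\Pi_j$ is nondecreasing for $j\le K$, with $\delta_j=0$ for $j\le0$. Put $\delta=\delta_m$ and $r=1-\delta\in(0,1)$. Since $\Pi_{j+1}=(1-\delta_j)\Pi_j$, we obtain
$$\Pi_j\le\Pi_m r^{\,j-m}\quad(j\in\mathbb Z),\qquad p_j\le p_m r^{\,j-m}\quad(j\le m).\tag{5}$$

### B. Bounding the Starvation Probability

**Theorem 1.** *In the model of Section II, the following hold.*

*(a) For every size distribution, trace and start-up threshold,*
$$\boxed{P_s\le e\,\Pi_m .}$$

*(b) For a CBR video with $q_a=0$, we have $P_s\ge\Pi_{m+1}$ for every size distribution.*

*(c) For every fixed trace and threshold, $P_s\to\Pi_{m+1}$ as $\bar b\to\infty$ with $\rho$ fixed. Hence the supremum of $P_s$ over all $(\lambda,G)$ of load $\rho$ lies in $[\Pi_{m+1},\,e\Pi_m]$.*

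*(d) No constant smaller than $e$ makes (a) true for all cells. No constant at all makes it true with $\Pi_{m+1}$ in place of $\Pi_m$.*

**Proof.** (a) Put $u_0=B(q_a)$. By (2) and (3), starvation implies that the average of $h(M)$ over some interval $[u_0,u_0+u]$ exceeds $c\ge h(m)$. Interpolate $h$ linearly. It is concave and nondecreasing, so Jensen's inequality shows that the average of $M$ over this interval exceeds $m$. For every integer $i\ge1$, starvation therefore implies
$$\sup_{u>0}\frac1u\int_{u_0}^{u_0+u}\big(M(v)-m+i\big)^+dv>i .$$

The maximal ergodic inequality [14] states that a nonnegative, measurable, stationary process $F$ satisfies
$$\mathbb P\Big\{\sup_{u>0}\frac1u\int_0^uF(v)\,dv>\alpha\Big\}\le\frac{\mathbb E F(0)}{\alpha},\qquad\alpha>0 .$$
Since $u_0$ is deterministic, Lemma 1 lets us apply it. Together with (5), it gives
$$P_s\le\frac{\mathbb E(M(0)-m+i)^+}{i}=\frac1i\sum_{j>m-i}\Pi_j\le\frac{\Pi_m}{i\,r^{i-1}(1-r)} .$$
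Choose $i$ so that $(i-1)/i\le r<i/(i+1)$. On this range the denominator decreases in $r$. It is therefore at least $(i/(i+1))^i\ge1/e$.

(b) Here $c=C$. If $M(0)>m$, then $h(M(0))>C$, and $T(y/C)>y$ for all small $y>0$.

(c) The mean number of arrivals in $[0,b]$ is $b\,\mathbb E a(M(0))\le b\rho\,\mathbb E h(M(0))/\bar b$. By stationarity, the mean number of departures is the same. Thus $M$ is constant on $[0,b]$ with probability tending to one. On that event, the video starves exactly when $M(0)>m$.

(d) Take a homogeneous cell with exponential durations and $q_a=0$. Then $M$ is an ergodic birth–death chain, so $T(u)/u\to1/(1-\rho)$ almost surely. If $1/(1-\rho)>C$, it follows that $P_s\to1$ as $x\to\infty$.

For the first claim, let $C$ be an integer and $\rho=C/(C+1)$. Then $\Pi_m=\rho^{C-1}\to1/e$ as $C\to\infty$. For the second claim, let $C=1$. Then $\Pi_{m+1}=\rho$, which can be arbitrarily small. ∎

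**Remark.** The proof of (a) also bounds the start-up delay $T_a=T(B(q_a))$. It gives $\mathbb P\{T_a>t\}\le e\Pi_j$ for every integer $1\le j\le K$ with $h(j)B(q_a)\le t$.

### C. Dimensioning the Cell

**Corollary 1.** *(a) In any cell with $\rho<1$, a CBR video satisfies*
$$P_s\le e^{3-C(1-\rho)} .$$

*(b) Consider a homogeneous cell with offered traffic $A$, and let $0<\varepsilon<1$. Let $C_0$ be the least integer $C>A$ with $(A/C)^C\le\varepsilon$. Then $C_0\le\lceil A+\ln(1/\varepsilon)\rceil$. For every duration distribution and every tagged duration:*

- *each integer capacity $C\ge C_0+2$ gives $P_s\le\varepsilon$, for every threshold;*
- *each integer capacity $A<C<C_0$ gives $P_s>\varepsilon$ when $q_a=0$.*

**Proof.** (a) The bound is trivial for $C<2$, so let $C\ge2$. Since $g\ge1$, we have $\Pi_j\le\rho^{j-1}$ and $h(j)\le j$. As $c\ge C$ and $m<K$, this gives $m\ge\lfloor C\rfloor$. Thus $P_s\le e\rho^{C-2}\le e^{1-(1-\rho)(C-2)}$, which implies the claim.

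(b) The bound on $C_0$ follows from $C\ln(C/A)\ge C-A$. The second item is Theorem 1(b). For the first item, Theorem 1(a) gives $P_s\le e(A/C)^{C-1}$, which decreases in $C$. At $C=C_0+2$,
$$(C_0+1)\ln\frac{C_0+2}{A}\ge C_0\ln\frac{C_0}{A}+(C_0+1)\ln\Big(1+\frac2{C_0}\Big)\ge\ln\frac1\varepsilon+1 .\qquad∎$$

In a static channel without admission control, $C(1-\rho)$ is the classical flow throughput [6] divided by the bit rate. Part (a) therefore turns the metric already used for data traffic into a guarantee for video.

**Numerical examples.** Let $\varepsilon=10^{-3}$ and $q_a=0$. For $A=90$, Theorem 1 gives $P_s>2\cdot10^{-3}$ at $C=96$ and $P_s<7.1\cdot10^{-4}$ at $C=98$. The least sufficient integer capacity is thus 97 or 98, whatever the distribution of durations. For $A=900$, it is 907 or 908.

The spare capacity stays bounded as the traffic grows. In contrast, if videos are sent at their playback rate, the number of concurrent streams is Poisson with mean $A$. Making overload unlikely then takes spare capacity of order $\sqrt A$.

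### D. VBR Streaming

Theorem 1 applies to each VBR trace through the single number $c$. The experiments in [1] suggest that frame-level randomness has little effect on starvation. The next result bounds its effect on our guarantee.

**Corollary 2.** *Let the trace $B$ be a nondecreasing Lévy process, independent of the other flows. Suppose that $\mathbb E\,e^{\theta(c_0B(1)-1)}\le1$ for some $\theta,c_0>0$. Then for every integer $1\le j\le K$ with $h(j)\le c_0$,*
$$P_s\le e\,\Pi_j+e^{-\theta q_a}.$$

**Proof.** Traces with $c\ge c_0$ have $m\ge j$, so they contribute at most $e\Pi_j$. If $c<c_0$, the process $Y(t)=c_0\big(B(q_a+t)-B(q_a)\big)-t$ exceeds $q_a$ at some time. Since $e^{\theta Y}$ is a nonnegative supermartingale starting at one, this has probability at most $e^{-\theta q_a}$. ∎

For instance, exponential frame sizes at 25 frames per second correspond to a gamma process in which $CB(1)$ has shape 25 and mean one. The hypothesis then holds with $c_0=0.9C$ and $\theta=5$, because $0.82^{-25}<e^5$. Relative to a CBR video with zero threshold, the guarantee loses at most 10% of the channel rate and an additive term $e^{-5q_a}$.

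## IV. QoE Analysis for Large Cells

We now remove the factor $e$ in large cells and treat repeated starvations. The key step is to show that $M$ rarely crosses the level $m$ during one download, whatever $G$ is.

### A. Crossing the Tolerated Population

Define the events
$$\mathcal U=\Big\{M(0)\le m<\max_{[0,b]}M\Big\},\qquad \mathcal D=\Big\{M(0)>m\ge\min_{[0,b]}M\Big\}.$$

**Lemma 2.** *Let $1\le m<K$ be any integer, $s=\sqrt{mb/\bar b}$ and $L=\lceil5s\rceil$. For every $G$,*
$$\mathbb P(\mathcal U)\le10s\max_{m+2-L\le j\le m+1}p_j,\qquad \mathbb P(\mathcal D)\le\Big(10s+\frac{13s^2}{m}\Big)\max_{j>m}p_j .$$

The proof is in Appendix B. Departures have no tractable intensity for general $G$, but they become arrivals when time is reversed.

### B. Modeling the Number of Starvations

**Theorem 2.** *The following hold for every size distribution.*

*(a) For every trace, if $\rho\le g(m)$ and $b\le m\bar b$, then*
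$$|P_s-\Pi_{m+1}|\le30\,p_m\sqrt{mb/\bar b}.$$

*(b) Let $\rho\le1$, and consider a CBR video with $C\ge1$ and $x>q_l$. Let $m_l=\sup\{j\le K: h(j)\le Cx/(x-q_l)\}$. If $m_l=K$, then $\mathcal N<l$. Otherwise,*
$$\big|\mathbb P\{\mathcal N\ge l\}-\Pi_{m_l+1}\big|\le20\sqrt{\frac{b}{m_l\,\bar b}} .$$

**Proof.** Let $\mathcal E$ be any event that fails when $M\le m$ throughout $[0,b]$ and holds when $M>m$ throughout $[0,b]$. Then
$$-\mathbb P(\mathcal D)\le\mathbb P(\mathcal E)-\Pi_{m+1}\le\mathbb P(\mathcal U).\tag{6}$$

(a) Starvation is such an event. The assumptions give $s\le m$, and $p_j\le p_m$ for all $j\ge m$. Lemma 2 then yields $\mathbb P(\mathcal D)\le23sp_m$, which proves the lower bound.

For the upper bound, suppose first that $(L-1)\delta\le1/2$. Then $r^{L-1}\ge1/2$, and (5) gives $p_j\le2p_m$ for $j\ge m+2-L$. Hence $\mathbb P(\mathcal U)\le20sp_m$.

Otherwise $5s\delta>1/2$, and Theorem 1(a) gives $P_s\le ep_m/\delta\le10e\,sp_m\le30sp_m$.

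(b) We first check that $\{\mathcal N\ge l\}$ is an event of the above type at level $m_l$. Suppose a playback phase begins when $y_0$ seconds have been received and $q$ seconds are buffered. It ends in starvation at position
$$y_1=\inf\{y\in(y_0,x]:\ T(y/C)-T(y_0/C)>q+y-y_0\},$$
provided this set is nonempty. In that case $y_1<x$ by continuity. The first phase has $y_0=q=q_a$. The phase after a starvation at $y_1$ has $y_0=y_1+q_b$ and $q=q_b$.

Put $f=x/(x-q_l)$, and suppose that $M\le m_l$ throughout, so that $h(M)\le Cf$. If $q_l=0$, then $f=1$ and there is no starvation. Otherwise each phase has $y_1-y_0\ge q/(f-1)$. The $l$-th starvation would then occur at a position of at least $q_lf/(f-1)=x$, which is impossible. This also settles the case $m_l=K$.

Suppose instead that $M>m_l$ throughout. Then $h(M)\ge Cf'$ for some $f'>f$. By induction on $k\le l$, the $k$-th starvation occurs, at a position of at most $q_kf'/(f'-1)<x$.

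We may therefore use (6) and Lemma 2 with $m=m_l$. The claimed error is $20s/m$, so we may assume $s\le m/10$. Since $\rho\le1$, the sequence $p_1,p_2,\dots$ is nonincreasing, and hence $p_j\le1/j$. Moreover $m+2-L>m/2$. Lemma 2 now gives $\mathbb P(\mathcal U)\le20s/m$ and $\mathbb P(\mathcal D)\le12s/m$. ∎

**Corollary 3.** *In a homogeneous cell, let the tagged duration $S$ be drawn from the common distribution. For all thresholds and all $l\ge1$,*
$$\Big|\,\mathbb P\{\mathcal N\ge l\}-\mathbb E\big[\rho^{\lfloor CS/(S-q_l)\rfloor};\,S>q_l\big]\Big|\le\frac{20}{\sqrt{\lfloor C\rfloor}} .\tag{7}$$

**Proof.** A video with $S\le q_l$ has fewer than $l$ starvations. For the other videos, apply Theorem 2(b) with $m_l\ge\lfloor C\rfloor$ and $b/\bar b=S/\mathbb E S$. Then use $\mathbb E\sqrt{S/\mathbb E S}\le1$. ∎

For large cells, (7) replaces the matrix products of [1] by a single expectation. It requires no moment beyond the first. In particular, if $q_a=0$ and $C=A+\beta$ with $\beta>0$ fixed, the fraction of videos that starve tends to $e^{-\beta}$ as $A\to\infty$. The convergence is uniform over all duration distributions.

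Theorem 2(a) also covers very small probabilities. In a homogeneous cell, it bounds the *relative* error of $P_s\approx\rho^m$ by $30\frac{1-\rho}{\rho}\sqrt{mx/\mathbb E S}$. This tends to zero as $C\to\infty$ whenever $C-A=o(\sqrt C)$, provided $x/\mathbb E S$ and $x/(x-q_a)$ stay bounded. The constants are not optimized, and for small cells one should use Theorem 1.

## V. Extension to Arbitrary Schedulers

Equal sharing ignores buffer levels and video lengths, so one may expect a better informed scheduler to save capacity. To compare schedulers, we need a metric that accounts for how long users wait. Otherwise a scheduler could hide congestion by imposing very long waits on a few users.

Consider a homogeneous cell, initially empty, in which video $i$ arrives at time $t_i$ and lasts $S_i$ seconds. A *policy* divides the capacity $C$ among the videos in any way and controls the players. It may know all durations and all future arrivals. It may not reject a video, skip content, or send a video before its arrival.

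Let $d_i(y)$ be the time at which position $y$ of video $i$ is displayed. We require only that this is no earlier than the delivery of that position, and no earlier than $t_i+y$. The *lag* $\ell_i(y)=d_i(y)-t_i-y$ is the start-up delay plus the stalling accumulated so far. The *mean playback lag* is
$$\mathcal L=\liminf_{t\to\infty}\frac{\sum_{t_i\le t}\int_0^{S_i}\ell_i(y)\,dy}{\sum_{t_i\le t}S_i}.$$

**Theorem 3.** *In a homogeneous cell, fix a duration distribution with $\mathbb E S^2<\infty$ and put $\tau=\mathbb E S^2/(2\mathbb E S)$. Let $C=A+\beta$ with $\beta>0$ fixed. There are deterministic numbers $\mathcal L_-(A)$ and $\mathcal L_+(A)$ such that, almost surely:*

- *every policy has $\mathcal L\ge\mathcal L_-(A)$;*
- *equal sharing, with players that play at speed at most one and as early as possible, has $\mathcal L\le\mathcal L_+(A)$.*

*Both numbers converge to $\tau e^{-\beta}/\beta$ as $A\to\infty$. Consequently, for fixed $\varepsilon>0$, the infimum of the capacities at which some policy achieves $\mathcal L\le\varepsilon\tau$ is*
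$$A+\beta_\varepsilon+o(1),\qquad\text{where }\ \beta_\varepsilon e^{\beta_\varepsilon}=1/\varepsilon ,$$
*and equal sharing attains it up to $o(1)$.*

**Proof.** *Equal sharing.* The lag of the tagged flow is
$$\ell(y)=\sup_{0\le z\le y}\big(T(z/C)-z\big)\le\int_0^{y/C}(M(u)-C)^+du .$$
By Lemma 1, $\mathbb E(M(u)-C)^+\le\rho^{\lfloor C\rfloor}/(1-\rho)$ for every $u$. Since $C(1-\rho)=\beta$, we get $\mathbb E\ell(y)\le y\rho^{\lfloor C\rfloor}/\beta$.

The cell regenerates whenever it empties, so long-run averages over flows equal expectations for the tagged flow. Therefore
$$\mathcal L=\frac{\mathbb E\int_0^S\ell(y)\,dy}{\mathbb E S}\le\mathcal L_+(A):=\frac{\tau\rho^{\lfloor C\rfloor}}{\beta}\longrightarrow\frac{\tau e^{-\beta}}{\beta}.$$

*Arbitrary policies.* Let $W(t)$ be the backlog, in seconds of video, of a work-conserving server of speed $C$ fed by the same arrivals. Let
$$V(t)=\sum_{t_i\le t}(t_i+S_i-t)^+$$
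be the requested content that is not yet due.

Under any policy, at least $W(t)$ seconds of requested content are undelivered at time $t$, and hence undisplayed. At most $V(t)$ of them are not yet due. Writing $|\cdot|$ for Lebesgue measure, we obtain
$$(W(t)-V(t))^+\le\sum_{t_i\le t}\big|\{y\in[0,S_i]:\ t_i+y\le t<d_i(y)\}\big| .$$
Integrating over time and applying Fubini's theorem gives
$$\int_0^t(W(v)-V(v))^+dv\le\sum_{t_i\le t}\int_0^{S_i}\ell_i(y)\,dy .\tag{8}$$

Extend the arrivals to negative times, and let $W^\circ$ and $V^\circ$ be the resulting stationary processes. Then $V\le V^\circ$, and $W=W^\circ$ from the first time $t\ge0$ at which $W^\circ$ vanishes. The marked Poisson process is ergodic, and $t^{-1}\sum_{0\le t_i\le t}S_i\to A$. Hence (8) gives
$$\mathcal L\ge\mathcal L_-(A):=\mathbb E\big(W^\circ(0)-V^\circ(0)\big)^+/A .$$

Let $R_1,R_2,\dots$ be i.i.d. with density $\mathbb P\{S>z\}/\mathbb E S$. Their mean is $\tau$. By the Pollaczek–Khinchine formula, $W^\circ(0)$ has the law of $R_1+\dots+R_N$, where $N$ is independent of the $R_i$ and $\mathbb P\{N=n\}=(1-\rho)\rho^n$ for $n\ge0$. As the workload of an $M/G/\infty$ queue, $V^\circ(0)$ has the same form with a Poisson number of terms of mean $A$.

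Since $(1-\rho)A\to\beta$, the ratio $N/A$ converges in law to $\xi/\beta$, where $\xi$ is exponential with mean one. By the law of large numbers, $W^\circ(0)/A$ converges in law to $\tau\xi/\beta$, and $V^\circ(0)/A\to\tau$ in probability. The second limit is constant, so the convergence is joint. Fatou's lemma gives
$$\liminf_{A\to\infty}\mathcal L_-(A)\ge\tau\,\mathbb E(\xi/\beta-1)^+=\tau e^{-\beta}/\beta .$$
Equal sharing is itself a policy, so $\mathcal L_-\le\mathcal L_+$. Both limits follow.

Finally, $e^{-\beta}/\beta$ is strictly decreasing. For large $A$, equal sharing therefore meets the target at any fixed $\beta>\beta_\varepsilon$, and no policy meets it at any fixed $\beta\in(0,\beta_\varepsilon)$. A policy remains feasible when the capacity increases, so no smaller capacity meets it either. ∎

## VI. Conclusions and Further Extensions

In a processor-sharing cell, the load and the video's own trace bound the starvation probability for every flow size distribution. In a homogeneous cell, about $\ln(1/\varepsilon)$ spare streams guarantee a starvation probability of at most $\varepsilon$ at any traffic volume. When this cell is large and the lengths have finite variance, knowledge of buffers, lengths or future arrivals saves only a vanishing amount of capacity for a given mean playback lag.

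**Further Extensions:** For a fixed size distribution and a positive threshold, Theorem 1(a) may be conservative outside the range where Theorem 2 is accurate, because a large buffer averages out fast flow dynamics. Theorem 3 concerns the lag and makes no optimality claim for the starvation probability. Our model also excludes capped playout buffers, bit-rate adaptation and slow channel variation. These features break the product form behind Lemma 1, and distribution-free bounds for them would need a different argument.

## Appendix

### A. Proof of Lemma 1

All flows receive airtime at the same rate. On the clock $u$, each competing flow therefore occupies an interval whose length is its airtime, and $M(u)-1$ counts the intervals that cover $u$. New intervals start at rate $a(M(u-))$ and have i.i.d. lengths with law $G$.

Since $a(j)\le\lambda j$, the number of starts is dominated by a Yule process, so there is no explosion. The collection of residual lengths is a time-homogeneous Markov process.

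As a reference law $\mathbb Q$, take a Poisson process of intervals $(v,v+z)$ with intensity $dv\,G(dz)$ on $\mathbb R\times(0,\infty)$. It is invariant under translations and reflections of the line. Define $M$ under $\mathbb Q$ by the same counting rule. The number of intervals covering 0 is then Poisson with mean $\bar b$, and their residual lengths are i.i.d. with density $(1-G(z))/\bar b$.

Put $w(j)=\prod_{i=1}^{j-1}a(i)$. By (1), $p_j$ is proportional to $w(j)\bar b^{\,j-1}/(j-1)!$. In the real system, give each initial flow an artificial left endpoint, drawn from its conditional law under $\mathbb Q$ given the residual length. This does not affect the future. The family of intervals covering 0 then has a density proportional to $w(M(0))$ with respect to its law under $\mathbb Q$.

Fix $b>0$. We use the likelihood formula for marked point processes [17]. A nonexplosive process with predictable rate $\alpha(u)$ and independent marks has density
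$$\prod_{\text{points }u\le b}\alpha(u)\ \exp\int_0^b(1-\alpha(u))\,du$$
with respect to the rate-one Poisson process with the same mark law. Hence the family of all intervals meeting $[0,b]$ has a density with respect to $\mathbb Q$ proportional to
$$w(M(0))\prod_{\text{starts }u\in(0,b)}a(M(u-))\ \exp\Big(-\int_0^ba(M(u))\,du\Big).\tag{9}$$

Under $\mathbb Q$, almost surely no two endpoints coincide and none equals 0 or $b$. Since $w(j+1)=w(j)a(j)$, telescoping along the path gives
$$w(M(0))\prod_{\text{starts }u\in(0,b)}a(M(u-))=w(M(b))\prod_{\text{ends }u\in(0,b)}a(M(u+)).$$
If the path exceeds $K$, both sides are zero.

The reflection $u\mapsto b-u$ exchanges the two sides of this identity and preserves the integral in (9). It also preserves $\mathbb Q$. Thus the law of the family is invariant under this reflection, which proves reversibility.

In particular, the intervals covering $b$ have the same law as those covering 0, with elapsed and residual lengths exchanged. This exchange preserves the law at 0, because it preserves both $\mathbb Q$ and the weight $w(M(0))$. So the Markov process of residual lengths has the same law at every $b>0$ as at 0. It is therefore stationary. ∎

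### B. Proof of Lemma 2

Let $I$ be a set of $L$ consecutive integers, and put $\varphi(j)=\#\{i\in I:i<j\}$. An upward jump of $M$ from $j$ raises $\varphi(M)$ by $\mathbf 1_I(j)$. A downward jump to $j$ lowers it by the same amount. Define
$$X(u)=\sum_{\text{upward jumps }t\le u}\mathbf 1_I(M(t-))-\int_0^u\mathbf 1_I(M(t))\,a(M(t))\,dt .$$
This is a compensated counting process. By stationarity and (4), it is a square-integrable martingale with
$$v:=\mathbb E X(b)^2=\frac b{\bar b}\sum_{j\in I,\ j\ge1}j\,p_{j+1}.$$

The process $X$ is a functional of the path of $M$. Let $\tilde X$ be the same functional of the reversed path on $[0,b]$, taken right-continuous. By Lemma 1, $\tilde X$ has the same law as $X$.

Upward jumps of the reversed path are downward jumps of $M$. Thus $\tilde X(b)-\tilde X((b-u)-)$, with $\tilde X(0-)=0$, counts the downward jumps of $M$ in $[0,u]$ that land in $I$, minus the same integral as in $X(u)$. The integrals cancel on subtraction, and we obtain
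$$\varphi(M(u))-\varphi(M(0))=X(u)-\tilde X(b)+\tilde X((b-u)-).$$

By Doob's inequality, $\sup|X|$ and $\sup|\tilde X|$ have $L^2$ norm at most $2\sqrt v$. So the supremum of the absolute value of the right side has $L^2$ norm at most $5\sqrt v$. Chebyshev's inequality gives
$$\mathbb P\Big\{\sup_{u\le b}|\varphi(M(u))-\varphi(M(0))|\ge L\Big\}\le\frac{25v}{L^2}.\tag{10}$$
Recall that $L-1<5s\le L$ and $b/\bar b=s^2/m$.

*Upward crossings.* Take $I=\{m+1-L,\dots,m\}$ and $p^*=\max_{m+2-L\le j\le m+1}p_j$. Then $v\le Ls^2p^*$. On $\mathcal U$, either $M(0)$ is one of the $L-1$ values $m+2-L,\dots,m$, or $\varphi(M)$ rises by $L$. By (10),
$$\mathbb P(\mathcal U)\le\Big(L-1+\frac{25s^2}{L}\Big)p^*\le10s\,p^* .$$

*Downward crossings.* Take $I=\{m,\dots,m+L-1\}$ and $p^*=\max_{j>m}p_j$. Then $v\le(s^2/m)\,L\,(m+L/2)\,p^*$. On $\mathcal D$, either $M(0)$ is one of the $L-1$ values $m+1,\dots,m+L-1$, or $\varphi(M)$ falls by $L$. By (10),
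$$\mathbb P(\mathcal D)\le\Big(L-1+\frac{25s^2}{L}+\frac{25s^2}{2m}\Big)p^*\le\Big(10s+\frac{13s^2}{m}\Big)p^* .\qquad∎$$
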